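# Value Equivalence on a Short Policy-Improvement Path Suffices for Near-Optimal Planning

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A value equivalent (VE) model [8, 6] is asked to reproduce the values of chosen policies, and may be wrong about everything else. If it does so for all policies, exactly or approximately, then planning in it is sound [6, 7]. Since there are exponentially many deterministic policies, the manuscript [1] proposes to constrain the model only on the *policy-improvement path* that it generates. Its main result, Theorem 1, bounds the asymptotic gap to a reference policy $\bar\pi$ by

$$\frac{\epsilon+e_{\bar\pi}}{1-\gamma^k}+\frac{2\gamma^k\epsilon}{(1-\gamma^k)^2}. \tag{1}$$

Here $\epsilon$ is the order-$k$ VE error on the path and $e_{\bar\pi}$ is the VE error at $\bar\pi$. To deduce near-optimality from (1), one must know that the model is accurate at the unknown optimal policy. As [1] observes, this prevents the theorem from serving as a training objective.

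In this work, we remove that requirement. From the model alone we build a *rollback path* of $O\big(\frac{|\mathcal A|}{1-\gamma}\log\frac{2}{(1-\gamma)\delta}\big)$ policies, a number that does not depend on the state space. If the VE error on this path is at most $\epsilon$, then the model's optimal policy trails every $\bar\pi$ by at most

$$\frac{1}{1-\gamma^k}\min\Big\{\epsilon+e_{\bar\pi},\ \frac{2\epsilon}{1-\gamma}\Big\}+\delta. \tag{2}$$

The first entry of the minimum is the usual simulation argument. The second is our main contribution: it assumes nothing about the model off the path. We also prove a weighted-norm version.

We then show that (2) is optimal for every $k$ and $\gamma$. No path chosen from the model does better unless its length is exponential in the number of states, and the constants match as the number of actions grows. The logarithmic dependence of the length on $1/\delta$ is also necessary.

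Finally, we study models that are retrained along the path. We obtain geometric convergence to an error floor of the optimal order, even when each model is accurate for only one policy.

## 2 Preliminaries

**Discounted MDPs.** The environment $f^*$ and a model $\hat f$ are finite MDPs with the same states $\mathcal S$, actions $\mathcal A$ and discount $\gamma\in(0,1)$, and with rewards in $[0,1]$. Write $S=|\mathcal S|$, $A=|\mathcal A|\ge2$ and $H=1/(1-\gamma)$. Policies are stationary and may be stochastic. An action $b$ also denotes the policy that always plays $b$. The policy $\pi[B\to b]$ plays $b$ on $B\subseteq\mathcal S$ and follows $\pi$ elsewhere.

Let $\mathcal T_\pi v=r_\pi+\gamma\mathcal P_\pi v$, $\mathcal Tv=\max_b\mathcal T_bv$ and $G_\pi=(I-\gamma\mathcal P_\pi)^{-1}$. The matrix $G_\pi$ is nonnegative, with row sums $H$ and diagonal entries at least $1$. Hats mark model quantities. Inequalities, maxima and absolute values of vectors are componentwise. We use the standard facts

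$$V^\pi-v=G_\pi(\mathcal T_\pi v-v),\qquad\quad \mathcal T_\pi v\ge v\ \Longrightarrow\ V^\pi\ge\mathcal T_\pi v. \tag{3}$$

For an initial distribution $\rho$, let $J(\pi)=\rho V^\pi$ and $d^\pi_\rho=(1-\gamma)\rho G_\pi$. We write $\|v\|_{q,\mu}=(\sum_s\mu(s)|v(s)|^q)^{1/q}$.

**Value Equivalence** of order $k\in\{1,2,\dots,\infty\}$ is measured by the residual

$$\xi^\pi=V^\pi-\hat{\mathcal T}^k_\pi V^\pi=(I-\gamma^k\hat{\mathcal P}^k_\pi)(V^\pi-\hat V^\pi).$$

For $k=\infty$ (proper VE), terms containing $\gamma^k$ are zero. Inverting gives

$$V^\pi-\hat V^\pi=\frac{\hat R_\pi\xi^\pi}{1-\gamma^k},\qquad \hat R_\pi=(1-\gamma^k)(I-\gamma^k\hat{\mathcal P}^k_\pi)^{-1}, \tag{4}$$

where $\hat R_\pi$ is a stochastic matrix. We call $e_\pi=\|\xi^\pi\|_\infty$ the VE error at $\pi$.

**The Greedy Path** of [1] follows $\pi_{t+1}=\operatorname{argmax}_\pi\hat{\mathcal T}^k_\pi V^{\pi_t}$. The bound (1) is what recursion (10) of [1] gives in the supremum norm. (The printed statement uses a $\mu$-norm and omits an inverse on its last factor.)

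On this path $e_{\bar\pi}$ cannot be dropped. Take one state and two actions, with model rewards $(\frac12,0)$ and real rewards $(\frac12,1)$. The path started at the first action stays there, has $\epsilon=0$, and loses $H/2$. So the path itself has to change.

## 3 Value Equivalence in the Rollback Path

Fix $\delta\in(0,1)$ and set

$$n=\lceil H\ln(2H^2/\delta)\rceil,\qquad N=A(n+1)+1,$$

so that $\gamma^nH^2\le\delta/2$. Let $\hat\pi$ be any policy returned by a planner, and let $\zeta=\|\hat V^*-\hat V^{\hat\pi}\|_\infty$ be its planning error in the model.

For each action $b$, we start by playing $b$ everywhere. We then return states to $\hat\pi$, beginning with those that have lost the most value. Formally, $B_0=\mathcal S$ and

$$\pi_{b,j}=\hat\pi[B_j\to b],\qquad B_{j+1}=\big\{s\in B_j:\ \hat V^{\pi_{b,j}}(s)\ge\hat V^{\hat\pi}(s)-\gamma^{j+1}H\big\}. \tag{5}$$

The *rollback path* $\mathfrak P(\hat f)$ is the list of $N$ policies consisting of $\hat\pi$ and all $\pi_{b,j}$ with $b\in\mathcal A$ and $0\le j\le n$. It is computed by $N$ policy evaluations in the model, and its policies are deterministic if $\hat\pi$ is. Lemma 1 below shows that model values are nondecreasing along each branch. For an optimal $\hat\pi$, the list is thus a tree of $A$ policy-improvement paths rooted at $\hat\pi$.

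**Theorem 1.** *For every environment, model $\hat f$, order $k$ and reference policy $\bar\pi$, the following hold.*

*(a) Componentwise,*

$$V^{\bar\pi}-V^{\hat\pi}\le 2\,(I-\gamma\mathcal P_{\bar\pi})^{-1}\max_{\pi\in\mathfrak P(\hat f)}|V^\pi-\hat V^\pi|+H\zeta+\delta.$$

*(b) If $e_\pi\le\epsilon$ for all $\pi\in\mathfrak P(\hat f)$, then*

$$V^{\bar\pi}-V^{\hat\pi}\le\frac{\min\{\epsilon+e_{\bar\pi},\ 2H\epsilon\}}{1-\gamma^k}+H\zeta+\delta.$$

*(c) Let $1\le q<\infty$. Suppose that $\frac1N\sum_{\pi\in\mathfrak P(\hat f)}\|\xi^\pi\|^q_{q,\mu}\le\epsilon^q$, and that $d^{\bar\pi}_\rho\hat R_\pi\le C\mu$ for all $\pi\in\mathfrak P(\hat f)$. Then*

$$\big\|(V^{\bar\pi}-V^{\hat\pi})_+\big\|_{q,\rho}\le\frac{2H(NC)^{1/q}\epsilon}{1-\gamma^k}+H\zeta+\delta.$$

*Proof.* See Section 7.1. □

With exact planning, (b) is the bound (2). It never exceeds (1) by more than the freely chosen $\delta$, and it stays small however large $e_{\bar\pi}$ is. For $k=1$, it gives $2H^2\epsilon+\delta$ with no assumption at $\bar\pi$, whereas (1) gives $(1+\gamma)H^2\epsilon$ when the model is *perfect* at $\bar\pi$.

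For proper VE, the condition in (c) is just $d^{\bar\pi}_\rho\le C\mu$. Only the states visited by the reference policy need to be covered, and the error need only be small on average over the path.

The idea of the proof is as follows. Just before a state $s$ is rolled back, its loss in the model exceeds $\gamma$ times the loss at every state. No transition law can explain so large a loss by what happens after $s$. Thus $b$ is a bad action at $s$ in every MDP with these values, and it is at most slightly good in every MDP with nearby values.

## 4 Limits of Path-Based Value Equivalence

### 4.1 Optimality of the Error Bound

A rule that sees only the model produces a possibly random list of policies, in which we include its output. The law of this list does not depend on the environment. The next theorem applies to all such rules.

**Theorem 2.** *Fix $\gamma$, $k$, $A\ge2$, a length $L$, a tolerance $\kappa\in(0,\frac1{2A}]$, and an integer $m\ge\frac{H^2}{2\kappa^2}\ln(4L)$. Let $\epsilon>0$ and $\eta=\epsilon/(1-\gamma^k)$. In each case below there is a model such that, for every random list of $L$ policies, some environment satisfies the conclusion with probability at least $1/2$.*

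*(a) Let $\eta\le1/2$ and $e\ge\epsilon$. There are $m$ states, $e_{\pi^*}\le e$, and every listed $\pi$ has $e_\pi\le\epsilon$ and*

$$\|V^*-V^\pi\|_\infty\ge\Big(1-\frac1A-3\kappa\Big)\frac{\min\{\epsilon+e,\ 2H\epsilon\}}{1-\gamma^k}.$$

*(b) Let $1\le q<\infty$, $C\ge1$ and $(AC)^{1/q}\eta\le2$. There are $m+1$ states and fixed distributions $\rho,\mu$ such that every listed $\pi$ has $d^{\pi^*}_\rho\hat R_\pi\le C\mu$, $\|\xi^\pi\|_{q,\mu}\le\epsilon$, and*

$$\|V^*-V^\pi\|_{q,\rho}\ge\frac{H(AC)^{1/q}\epsilon}{8(1-\gamma^k)}.$$

*Proof.* See Section 7.2. □

Part (a) matches both entries of the minimum in Theorem 1(b), with the same constants as $A\to\infty$. Part (b) matches Theorem 1(c) up to a factor $16(n+2)^{1/q}$.

### 4.2 Length of the Path

At least $A$ policies are needed. Consider a one-state model in which every action has reward $1/2$. Given fewer than $A$ policies, choose $z\ne0$ orthogonal to all of them, scaled so that $\max_az(a)=\|z\|_\infty=1/2$. Under the real rewards $1/2+z$, each of these policies has zero VE error and loses $H/2$.

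The factor $\log(1/\delta)$ is also needed, even for a bound with a much worse constant.

**Proposition 1.** *For every $K\ge1$ and $m\ge2$ there is a model with $m+1$ states with the following property. For every set $\Pi$ of fewer than $m$ policies, there is an environment in which each model-optimal policy $\hat\pi$ satisfies*

$$\|V^*-V^{\hat\pi}\|_\infty\ge K\max_{\pi\in\Pi}e_\pi+\frac12\Big(\frac{\gamma}{144K}\Big)^m.$$

*Proof.* See Section 7.3. □

Hence, for fixed $A$ and $\gamma$, a guarantee of the form $O(\epsilon)+\delta$ for all environments takes $\Theta(\log(1/\delta))$ policies in the worst case.

## 5 Learning VE Models along the Path

Like the theorem of [1], Theorem 1 asks a model to be accurate on its own path. We now let the model change during training.

### 5.1 Online Model Learners

At iteration $t$, a learner chooses $\hat f_t$ from past data. We compute an optimal policy $\hat\pi_t$ of $\hat f_t$ and draw one policy $\pi_t$ uniformly from $\mathfrak P(\hat f_t)$. In the spirit of Section 4.2 of [1], the learner is charged $\mathrm{REG}_T=\sum_{t\le T}\|V^{\pi_t}-\hat V_t^{\pi_t}\|_{1,\mu}$.

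**Corollary 1.** *For every $\bar\pi$ with $d^{\bar\pi}_\rho\le C\mu$,*

$$\frac1T\sum_{t=1}^T\mathbb E\big[J(\bar\pi)-J(\hat\pi_t)\big]\le\frac{2HNC\,\mathbb E[\mathrm{REG}_T]}{T}+\delta.$$

*Proof.* Condition on $\hat f_t$ and apply Theorem 1(c) with $q=1$, $k=\infty$ and $\epsilon$ equal to the expected loss at iteration $t$. Then take expectations and average over $t$. □

This gives a training objective that involves no unknown policy and controls the global gap. It is a reduction: a bound on $\mathrm{REG}_T$ must come from the learner, and must allow $\pi_t$ to depend on $\hat f_t$.

### 5.2 Refitting on the Current Policy

Suppose instead that we may submit a policy $\pi$ and receive a model with $e_\pi\le\epsilon$, for a known $\epsilon$. The model is otherwise adversarial and need not fit earlier policies. We have no other access to the environment.

**Theorem 3.** *Let $\eta=\epsilon/(1-\gamma^k)$.*

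*(a) A deterministic algorithm submits $nN=O(AH^2\log^2(2H/\delta))$ policies and returns $\pi$ with $\|V^*-V^\pi\|_\infty\le6H^2\eta+\delta$.*

*(b) For $\beta\in(0,1)$, a randomized algorithm submits $O\big(AH^3\log^2(2H/\delta)\log(SAn/\beta)\big)$ policies. With probability at least $1-\beta$, it returns $\pi$ with $\|V^*-V^\pi\|_\infty\le6H\eta+\delta$.*

*All policies involved are deterministic.*

*Proof.* See Section 7.4. □

The floor in (b) is optimal up to a constant. Indeed, an adversary can answer with the model of Theorem 2(a), for $e=2H\epsilon$, whenever that answer is legal. On the event of that theorem it is always legal.

The greedy rule of [1] reads the exact values $V^{\pi_t}$. Given the same access, the algorithm in (a) runs with $\eta=0$. It then has no error floor, and its number of evaluations is independent of $S$.

**Discussions.** Two questions remain open. We do not know the best power of $H$ in the length of the path. We also do not know whether the factor $n^{1/q}$ between Theorems 1(c) and 2(b) can be removed.

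## 6 Related Work

The closest result is Theorem 1 of [1]. Grimm et al. [6] prove optimal planning from exact proper VE on all deterministic policies. Their later work [7] gives approximate guarantees under VE conditions on all policies, and the first entry of the minimum in (2) is that type of argument. Dabney et al. [4] use value-improvement paths for representation learning.

Ross and Bagnell [9] and Vemula et al. [11] obtain global guarantees from one-step model errors, measured on a state-action distribution that covers the reference policy. Like [11], we expand the gap around $\hat V^{\hat\pi}$, but we control the result using only state values of path policies. Dann et al. [5] minimize the largest value error over a whole policy class, through transition-level surrogates. To our knowledge, no earlier guarantee in general MDPs uses only approximate state values on a list whose length is independent of $S$.

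The observation that a near-extremal state exposes a bad action is related to the complexity analyses of policy iteration in [13, 10]. Theorem 3(a) uses policy switching [2]. Theorem 3(b) uses the hashing-and-median device of [3] and the confident switching of Weisz et al. [12]. The latter attains a floor of order $H\eta$ from $\eta$-accurate *action* values, which a VE model need not provide.

## 7 Proofs

### 7.1 Proof of Theorem 1

We first analyze rollback in a form that tolerates inexact values. Take any MDP with rewards in $[0,1]$, a policy $\pi$, an action $b$, and estimates $\tilde V$ of policy values with supremum error at most $\eta$. Let $B_0=\mathcal S$, $g_0=H$, $\pi_{b,j}=\pi[B_j\to b]$, and

$$B_{j+1}=\big\{s\in B_j:\ \tilde V^{\pi_{b,j}}(s)-\tilde V^\pi(s)\ge-\gamma g_j-2\eta\big\},\qquad g_{j+1}=\gamma g_j+4\eta. \tag{6}$$

Rule (5) is the case in which the MDP is $\hat f$, $\pi=\hat\pi$ and $\eta=0$.

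**Lemma 1.** *Let $y_j=V^{\pi_{b,j}}-V^\pi$. For all $j$:*

1. *$y_j(s)<-\gamma g_j$ for $s\in B_j\setminus B_{j+1}$;*
2. *$y_j\ge-g_j$;*
3. *$y_{j+1}\ge y_j$.*

*Proof.* Claim 1 follows from (6) and the accuracy of the estimates. Claim 2 holds at $j=0$ because values lie in $[0,H]$. Assume it holds at $j$. For $s\in B_j\setminus B_{j+1}$,

$$\mathcal T_\pi V^{\pi_{b,j}}(s)=V^\pi(s)+\gamma\mathcal P_\pi y_j(s)\ge V^\pi(s)-\gamma g_j>V^{\pi_{b,j}}(s).$$

The policy is unchanged at all other states. Hence $\mathcal T_{\pi_{b,j+1}}V^{\pi_{b,j}}\ge V^{\pi_{b,j}}$, and (3) gives claim 3.

If $s\in B_{j+1}$, then $y_{j+1}(s)\ge y_j(s)\ge-\gamma g_j-4\eta$. If $s\notin B_{j+1}$, then $\pi_{b,j+1}$ agrees with $\pi$ at $s$, so

$$y_{j+1}(s)=\gamma\mathcal P_\pi y_{j+1}(s)\ge\gamma\mathcal P_\pi y_j(s)\ge-\gamma g_j.$$

This proves claim 2 at $j+1$. □

*Proof of (a).* Let $W=\hat V^{\hat\pi}$ and $E=\max_{\pi\in\mathfrak P(\hat f)}|V^\pi-\hat V^\pi|$. Fix a state $s$ and an action $b$. On the branch of $b$, let $j\le n$ be the last index with $s\in B_j$. Put

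$$\sigma=\pi_{b,j},\qquad \hat y=\hat V^\sigma-W,\qquad z=V^\sigma-\hat V^\sigma.$$

Lemma 1, applied in the model, gives $\hat y\ge-\gamma^jH$. If $j<n$, it also gives $\hat y(s)<-\gamma^{j+1}H$. If $j=n$, we use $\hat y(s)\le\zeta$ instead. The *real* kernel $\mathcal P_b$ is stochastic, so in both cases

$$\hat y(s)-\gamma\mathcal P_b\hat y(s)\le\omega:=\zeta+\gamma^{n+1}H.$$

Since $\sigma$ plays $b$ at $s$, the real Bellman equation reads $V^\sigma(s)=\mathcal T_bV^\sigma(s)$. Substituting $V^\sigma=W+\hat y+z$ and using $|z|\le E$, we get

$$\mathcal T_bW(s)-W(s)=(\hat y+z)(s)-\gamma\mathcal P_b(\hat y+z)(s)\le\omega+E(s)+\gamma\mathcal P_bE(s).$$

This holds for every pair $(s,b)$. Averaging over $b\sim\bar\pi(\cdot|s)$ and applying (3) gives

$$V^{\bar\pi}-W\le H\omega+G_{\bar\pi}(E+\gamma\mathcal P_{\bar\pi}E).$$

Because $\hat\pi$ is on the path, we also have

$$W-V^{\hat\pi}\le E=G_{\bar\pi}(E-\gamma\mathcal P_{\bar\pi}E).$$

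Add the two inequalities and note that $H\omega\le H\zeta+\delta$.

*Proof of (b).* By (4), $E\le\epsilon/(1-\gamma^k)$, so (a) gives the second entry of the minimum. For the first entry, (4) gives

$$V^{\bar\pi}-V^{\hat\pi}=(V^{\bar\pi}-\hat V^{\bar\pi})+(\hat V^{\bar\pi}-\hat V^{\hat\pi})+(\hat V^{\hat\pi}-V^{\hat\pi})\le\frac{e_{\bar\pi}+\epsilon}{1-\gamma^k}+\zeta.$$

*Proof of (c).* Apply Jensen's inequality to the stochastic matrices $(1-\gamma)G_{\bar\pi}$ and $\hat R_\pi$. With sums taken over the path,

$$\|(1-\gamma)G_{\bar\pi}E\|^q_{q,\rho}\le d^{\bar\pi}_\rho E^q\le\sum_\pi d^{\bar\pi}_\rho|V^\pi-\hat V^\pi|^q\le\sum_\pi\frac{d^{\bar\pi}_\rho\hat R_\pi|\xi^\pi|^q}{(1-\gamma^k)^q}\le\frac{NC\epsilon^q}{(1-\gamma^k)^q}.$$

Part (a) and the triangle inequality finish the proof. □

### 7.2 Proof of Theorem 2

*Proof.* On $m$ states, draw hidden actions $a_s$ independently and uniformly. In the environment, $a_s$ earns $h\in(0,1]$ at $s$ and the other actions earn $0$. Every transition is uniform over the $m$ states. With $p(\pi)=\frac1m\sum_s\pi(a_s|s)$, we have

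$$V^\pi(s)=h\,\pi(a_s|s)+\gamma Hh\,p(\pi),\qquad V^*\equiv Hh.$$

In the model, every action is a self-loop with reward $(1-\gamma)c$. The constants $h$ and $c$, chosen below, do not depend on the hidden actions. Then $\hat R_\pi=I$ and $\xi^\pi=(1-\gamma^k)(V^\pi-c)$.

The list is independent of the hidden actions. By Hoeffding's inequality, all listed policies satisfy $|p(\pi)-1/A|\le\kappa/H$ with probability at least $1-2L\exp(-2m\kappa^2/H^2)\ge1/2$. By averaging, the same probability bound holds for some fixed choice of hidden actions. Let $v_0=\gamma Hh/A$. On this event, every listed $\pi$ satisfies

$$|V^\pi(s)-v_0-h\,\pi(a_s|s)|\le\kappa h,\qquad \frac1m\sum_s(V^*-V^\pi)(s)\ge Hh\Big(1-\frac1A-\kappa\Big). \tag{7}$$

For (a), set $\eta'=e/(1-\gamma^k)\ge\eta$ and

$$h=\frac{\min\{2\eta,\ (\eta+\eta')/H\}}{1+2\kappa},\qquad c=v_0-\kappa h+\eta.$$

The rewards are admissible, since $h\le1$ and $0\le(1-\gamma)c\le h/A+\eta\le1$. By (7), listed policies satisfy

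$$-\eta\le V^\pi-c\le(1+2\kappa)h-\eta\le\eta,$$

so $e_\pi\le\epsilon$. Likewise $-\eta\le V^*-c\le(1+\kappa)Hh-\eta\le\eta'$, so $e_{\pi^*}\le e$. The gap follows from (7) and $(1-\frac1A-\kappa)/(1+2\kappa)\ge1-\frac1A-3\kappa$.

For (b), set $h=\frac12(AC)^{1/q}\eta$ and $c=v_0$. Add an isolated absorbing state with zero reward to both MDPs. Let $\rho$ be uniform on the original states, and let $\mu$ equal $\rho/C$ there, with its remaining mass on the new state. Then $d^{\pi^*}_\rho\hat R_\pi=\rho\le C\mu$. Since $\pi(a_s|s)^q\le\pi(a_s|s)$ and $p(\pi)\le\frac3{2A}$, (7) gives

$$\|\xi^\pi\|_{q,\mu}\le(1-\gamma^k)C^{-1/q}h\big(p(\pi)^{1/q}+\kappa\big)\le2(1-\gamma^k)h(AC)^{-1/q}=\epsilon.$$

Finally, $\|V^*-V^\pi\|_{q,\rho}\ge\|V^*-V^\pi\|_{1,\rho}\ge Hh/4$ by (7). □

### 7.3 Proof of Proposition 1

*Proof.* Let $\lambda=9K$ and $\theta=\gamma/(16\lambda)$, and fix an action $a_0$. The states are $0,\dots,m$, and state $0$ is absorbing with zero reward. Vectors below are indexed by $1,\dots,m$.

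**The model.** At state $i\ge1$, the reward is $\frac12-\theta^i\mathbf 1\{a\ne a_0\}$. Every action moves to $x\in\{1,\dots,i-1\}$ with probability $p_i(x)=4^{x-i}$, and to $0$ otherwise. Optimal policies play $a_0$ at all $i\ge1$. Since $\sum_xp_i(x)\le1/3$, we have $\hat V^*\le3/4$. With $\alpha_x(\pi)=1-\pi(a_0|x)$ and $u^\pi=\hat V^*-\hat V^\pi$, the Bellman equations give

$$u^\pi(x)-\gamma\langle p_x,u^\pi\rangle=\theta^x\alpha_x(\pi). \tag{8}$$

**The environment.** Since $|\Pi|<m$, there is $c\ne0$ with $\sum_xc_x\alpha_x(\pi)=0$ for all $\pi\in\Pi$. Choose $i$ maximizing $|c_i|\lambda^i$ and rescale so that $c_i=1$. Then $|c_x|\le\lambda^{i-x}$ for all $x$. Define

$$d_x=-\frac{2\theta^{i-x}c_x}{\gamma}\quad(x<i),\qquad w=\sum_{x<i}d_x(\mathbf 1_{\{x\}}-\gamma p_x).$$

We have $|d_x|\le8^{x-i}$. The vector $w$ is supported on states $z<i$, where

$$|w(z)|\le\sum_{x=z}^{i-1}8^{x-i}4^{z-x}\le4^{z-i}=p_i(z).$$

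The environment differs from the model only at state $i$. There every action has transition vector $p_i+w$, with the remaining mass on $0$, and reward

$$\tfrac12+\theta^i\mathbf 1\{a\ne a_0\}-\gamma\langle w,\hat V^*\rangle.$$

This is a valid MDP, because $0\le p_i+w\le2p_i$ and $|\langle w,\hat V^*\rangle|\le1/4$. Playing $a_0$ at state $i$ now loses at least $\theta^i$.

**The VE error.** For $\pi\in\Pi$, the vector $\mathcal T_\pi\hat V^\pi-\hat V^\pi$ vanishes outside $i$. By (8), its entry at $i$ is

$$2\theta^i\alpha_i(\pi)-\gamma\langle w,u^\pi\rangle=2\theta^i\sum_{x\le i}c_x\alpha_x(\pi)=-2\theta^i\sum_{x>i}c_x\alpha_x(\pi).$$

This is at most $2\theta^i/(\lambda-1)\le\theta^i/(4K)$ in absolute value. State $i$ is visited at most once, so (3) gives $\|V^\pi-\hat V^\pi\|_\infty\le\theta^i/(4K)$. Hence $e_\pi\le\theta^i/(2K)$ for every order $k$, and the loss is at least $\theta^i\ge K\max_{\pi\in\Pi}e_\pi+\theta^m/2$. □

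### 7.4 Proof of Theorem 3

For a submitted policy $\sigma$, let $\tilde V^\sigma$ be its value in the returned model. By (4), $\|\tilde V^\sigma-V^\sigma\|_\infty\le\eta$.

Both algorithms start from any deterministic policy and perform $n$ sweeps. Suppose each sweep maps $\pi$ to a policy $\pi'$ with $V^{\pi'}\ge\mathcal TV^\pi-\tau$. Since $\mathcal T$ is a $\gamma$-contraction, the final gap is then at most

$$\gamma^nH+H\tau. \tag{9}$$

*Proof of (a).* In each sweep, run (6) from $\pi$ for every action $b$, and let $\sigma_b=\pi_{b,n}$. This submits $N$ policies. We apply Lemma 1 in the environment to show that

$$V^{\sigma_b}\ge\mathcal T_bV^\pi-g_n. \tag{10}$$

If $s\in B_n$, then $V^{\sigma_b}(s)=\mathcal T_bV^{\sigma_b}(s)\ge\mathcal T_bV^\pi(s)-\gamma g_n$. If $s\in B_j\setminus B_{j+1}$ for some $j<n$, then

$$\mathcal T_bV^\pi(s)-V^\pi(s)=y_j(s)-\gamma\mathcal P_by_j(s)<0,$$

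and (10) follows from $V^{\sigma_b}\ge V^\pi-g_n$.

Let $\pi'(s)=\sigma_{b(s)}(s)$, where $b(s)$ maximizes $\tilde V^{\sigma_b}(s)$, and let $M=\max_bV^{\sigma_b}$. Then $\mathcal T_{\pi'}M(s)\ge V^{\sigma_{b(s)}}(s)\ge M(s)-2\eta$. By (3) and (10),

$$V^{\pi'}\ge M-2H\eta\ge\mathcal TV^\pi-g_n-2H\eta.$$

Since $g_n\le\gamma^nH+4H\eta$, we may take $\tau=\gamma^nH+6H\eta$. Then (9) is at most $\delta+6H^2\eta$.

*Proof of (b).* Fix the current policy $\pi$ and an action $b$. Put

$$a=\mathcal T_bV^\pi-V^\pi,\qquad y_B=V^{\pi[B\to b]}-V^\pi,\qquad D(s)=y_{\{s\}}(s).$$

By (3), $y_B=G_{\pi[B\to b]}(\mathbf 1_Ba)$. Hence $D(s)$ has the sign of $a(s)$, and $|a(s)|\le|D(s)|\le H$.

**Estimating $D$.** Suppose $|D|\le g$ on a set $U$, and let $s\in B\subseteq U$. Then $\|y_B\|_\infty\le Hg$. Let $\sigma=\pi[\{s\}\to b]$ and $v=V^{\pi[B\to b]}$. The vector $v-\mathcal T_\sigma v$ vanishes outside $B\setminus\{s\}$ and equals $y_B-\gamma\mathcal P_\pi y_B$ on that set. So (3) gives

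$$|y_B(s)-D(s)|\le2Hg\sum_{x\in B\setminus\{s\}}G_\sigma(s,x). \tag{11}$$

Assign the states of $U$ independently and uniformly to $\lceil64H^2\rceil$ cells, and submit $\pi[B\to b]$ for each cell $B$. The matrix $G_\sigma$ does not depend on the partition. For the cell containing $s$, the right side of (11) therefore has mean at most $g/32$, and it exceeds $g/8$ with probability at most $1/4$.

Repeat this for an odd number $\ell$ of independent partitions. Let $\tilde D(s)$ be the median of $\tilde V^{\pi[B\to b]}(s)-\tilde V^\pi(s)$ over the $\ell$ cells containing $s$. By Hoeffding's inequality, with probability at least $1-\exp(-\ell/8)$, the right side of (11) is at most $g/8$ for more than half of these cells. In that case

$$|\tilde D(s)-D(s)|\le w:=g/8+2\eta,$$

whatever models the adversary returns.

**Deciding the switches.** Accept $s$ if $\tilde D(s)>w$, reject it if $\tilde D(s)<-w$, and otherwise keep it in $U$. Accepted states have $a(s)>0$, rejected states have $a(s)<0$, and kept states have $|D(s)|\le g/4+4\eta$.

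Start from $U=\mathcal S$ and $g=H$. Run $R=\lceil\log_4(2H^2/\delta)\rceil$ rounds, replacing $g$ by $g/4+4\eta$ after each. States that are still undecided then satisfy

$$|a(s)|\le\tau:=4^{-R}H+\tfrac{16}{3}\eta.$$

Let $\pi^+$ switch to $b$ exactly on the accepted states. By (3),

$$V^{\pi^+}\ge\mathcal T_{\pi^+}V^\pi\ge\max\{V^\pi,\ \mathcal T_bV^\pi-\tau\}.$$

A sweep performs this update for each action in turn. Values never decrease, so a sweep started at $\pi$ ends at a policy $\pi'$ with $V^{\pi'}\ge\mathcal TV^\pi-\tau$. Then (9) is at most $\delta+6H\eta$.

Finally, take $\ell$ to be the least odd integer that is at least $8\ln(SAnR/\beta)$. Each round uses fresh partitions, so the failure bound holds conditionally on a successful past. A union bound over states, actions, sweeps and rounds gives total failure probability at most $\beta$. The number of submitted policies is at most $nA(1+R\ell\lceil64H^2\rceil)$, which is of the stated order since $R\le n$. □
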